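\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{indentfirst}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}

\title{The socially optimal switching curve\\ in two-queue polling systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single exponential server attends two queues exhaustively and without switch-over times. Customers arrive in a Poisson stream with load $\rho<1$, and a fully informed controller routes each of them to the busy queue or to the idle queue, where waiting is cheaper. Adan, Kulkarni, Lee and Lefeber proved that a linear switching curve is optimal for the fluid version of this problem, and left the structure of the stochastic optimum open. We prove that, for every $\rho<1$, a monotone switching curve is socially optimal in the stochastic system. This curve lies above the individually optimal one, and its asymptote is an explicit shift of the fluid line. The fluid line itself is exactly optimal for a countably infinite set of loads, of which the largest is $3/7$, and for no others. As $\rho\to1$, the minimal mean length of the busy queue is asymptotic to $3^{1/3}\Gamma(5/3)(1-\rho)^{-2/3}$, whereas the fluid policy and the individually optimal policy both give order $(1-\rho)^{-1}$.\\

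\noindent{\it Keywords:} Comparison principle; customer routing; dynamic programming; fluid approximation; heavy traffic; polling system; social optimum; switching curve.\\

\noindent{\it 2020 Mathematics subject classification:} Primary 60K25; Secondary 90B22, 90C40.
\end{abstract}

\section{Introduction}

In a polling system one server divides its time among several queues. The classical theory can be found in Takagi~\cite{T86}, and Boon et al.~\cite{BM11} review the applications. Most of this theory takes the arrival stream of each queue as given. Among the exceptions, Sharafali et al.~\cite{SC04} optimize a static random split of the arrivals, Boon et al.~\cite{BW10} let the arrival rates depend on the position of the server, and Perel et al.~\cite{PPY} analyze a system whose customers join the shortest queue. Sun et al.~\cite{SLY} treat a fluid system in which customers decide whether to join at all.

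The work closest to ours is that of Adan, Kulkarni, Lee and Lefeber~\cite{AKLL}. In their two-queue model a customer pays $c$ per unit time in the queue being served (the busy queue) and $d$ in the other one (the idle queue). For a controller who sees the lengths $i$ and $j$ of these two queues, the nontrivial case is $c>d$. They solve the fluid version of this case: the input should go to the idle queue when $j<\alpha i$, where the slope $\alpha$ is an explicit function of the load $\rho$. For the stochastic system they obtain no structural result on the social optimum. On numerical grounds they suggest that it is given by a switching curve, that this curve lies above the diagonal and above the individually optimal curve, and that it is close to the fluid line. Their abstract goes further and conjectures that the line is optimal. We know of no later work that settles these questions.

In this paper we pass from their fluid theorem to the stochastic system. For $c>d\ge0$ and $0<\rho<1$ we prove the following.
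\begin{enumerate}
\item[i.] {\em Structure.} A nondecreasing switching curve $g$ is socially optimal. It satisfies $g(i)\ge i$, and hence lies above the individually optimal curve (Theorems~\ref{th:switch} and~\ref{th:diag}).
\item[ii.] {\em Asymptote.} As $i\to\infty$ we have $g(i)=\lfloor\alpha(i-\gamma)+o(1)\rfloor$, with $\gamma=(\alpha-1)^2+\frac12(1-1/\alpha)^3$ (Theorem~\ref{th:asym}).
\item[iii.] {\em The linear conjecture.} The loads at which the fluid policy is exactly optimal form a countably infinite set with largest element $3/7$ (Theorem~\ref{th:exact}).
\item[iv.] {\em Heavy traffic.} As $\rho\to1$, the optimal curve is asymptotic to $i=(3j^2)^{1/3}$ in the range $1\ll j\ll(1-\rho)^{-3/2}$. The optimal mean length of the busy queue is asymptotic to $3^{1/3}\Gamma(5/3)(1-\rho)^{-2/3}$. The fluid and individually optimal policies exceed this by a factor of order $(1-\rho)^{-1/3}$ (Theorems~\ref{th:htcurve}--\ref{th:htbad}).
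\end{enumerate}

Switching curves are usually obtained by propagating inequalities through value iteration, as in Hajek~\cite{H84} and Koole~\cite{K06}. The obstacle here, noted in~\cite{AKLL}, is the jump of the state when the server changes queues. We also work with differences of the value function. Our starting point is that they satisfy a closed system of equations which is order preserving in spite of the jump. This gives a comparison principle. Monotonicity then follows by taking an upper envelope, a device borrowed from Perron's method; see Crandall et al.~\cite{CIL}. The idea of correcting a fluid policy by a shift or a safety stock is familiar from queueing networks, see Chen et al.~\cite{CPM} and Meyn~\cite{M05}, and it is against this background that items ii and iv should be read.

Section~\ref{sec:mod} describes the model and the results that we take from~\cite{AKLL}. The comparison principle is the subject of Section~\ref{sec:comp}, and the structure of the optimal policy that of Section~\ref{sec:soc}. Section~\ref{sec:fluid} relates this policy to the fluid policy, and Section~\ref{sec:ht} deals with heavy traffic. Section~\ref{sec:num} contains examples and some remaining questions.

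\section{Polling Model}
\label{sec:mod}

Arrivals form a Poisson process of rate $\lambda$, and service times are independent and exponential with rate $\mu$. We choose the unit of time so that $\mu=1$ and $\lambda=\rho\in(0,1)$, and we write $\eps=1-\rho$. The server stays at a queue until it is empty and then moves instantly to the other one. Let $X(t)$ and $Y(t)$ be the lengths of the busy and the idle queue. The states are $(0,0)$ and the pairs $(i,j)$ with $i\ge1$, $j\ge0$, and we identify $(0,j)$ with $(j,0)$. A service completion takes $(i,j)$ to $(i-1,j)$. At an arrival the controller chooses between $(i+1,j)$ and $(i,j+1)$. Costs accrue at rate $cX+dY$, and we assume throughout that $c>d\ge0$.

We recall the reduction in \cite[Section 5.3]{AKLL}. Under every policy $Z=X+Y$ is an $M/M/1$ queue. Hence the long-run cost rate is
\begin{equation}\label{eq:cost}
d\rho/\eps+(c-d)L,
\end{equation}
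where $L$ is the long-run average of $X$. A policy is {\em socially optimal} if it minimizes this rate. Let $T$ be the time at which $Z$ reaches $0$, and let $v(i,j)$ be the minimum of $E\int_0^TX(t)\,dt$ from state $(i,j)$. A busy cycle has mean $1/(\rho\eps)$, so the minimum of $L$ is $L^*=\rho\eps\,v(1,0)$. The function $v$ grows at most quadratically, because $X\le Z$. It solves the optimality equation $v=\cT v$ (see Ross~\cite{R83}), where $\cT w(0,0)=0$ and
\[
(1+\rho)\,\cT w(i,j)=i+w(i-1,j)+\rho\min\{w(i+1,j),\,w(i,j+1)\},\quad i\ge1,\ j\ge0.
\]
Define
\[
D(i,j)=v(i+1,j)-v(i,j+1),\quad i,j\ge0.
\]
Call the idle queue a {\em wrong} choice if $D<0$, and the busy queue a wrong choice if $D>0$. By Dynkin's formula, the value of $E\int_0^TX\,dt$ from $(1,0)$ under a stationary policy equals
\[
v(1,0)+\rho\,E\int_0^T|D(X,Y)|\,1\{\text{the choice in }(X,Y)\text{ is wrong}\}\,dt .
\]
So a stationary policy is socially optimal if and only if it makes no wrong choice in any state that it can reach from $(1,0)$.

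Two policies from~\cite{AKLL} serve as benchmarks. The first is the individually optimal policy. For $0<d<c$ it selects the busy queue when $j>h(i)$, for a curve $h$ with $h(i)<i$ \cite[Theorems 5.3, 5.4 and 5.6]{AKLL}. For $d=0$ it selects the shortest queue. The second is the {\em fluid policy}, which is optimal in the fluid model \cite[Theorem 6.4]{AKLL}. It selects the idle queue if and only if $j<\alpha i$, where
\[
\alpha=\frac{2\rho}{-1+\rho+\sqrt{(1-\rho)(1+3\rho)}}>1 .
\]
Put $\theta=1/\alpha$ and $a=1/(1+\rho\theta)$. Then $\rho\theta^2=\eps(1-\theta)$, which gives
\begin{equation}\label{eq:id}
\alpha(\alpha-1)=\frac\rho\eps,\qquad \rho a=1-\theta,\qquad a=1-\theta(1-\theta),\qquad \frac{\rho\theta}{\eps}-(1-\theta)=\theta(\alpha-1)^2 .
\end{equation}
In particular, $\alpha$ increases with $\rho$, and $1-\theta<\rho$.

We write $x^+=\max(x,0)$, $x^-=\max(-x,0)$ and $\chi(x)=\min(x^+,1)$. Note that $\chi(x)+\chi(1-x)=1$ for all real $x$.

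\section{Comparison Principle}
\label{sec:comp}

For a real function $F$ on $\{0,1,\dots\}^2$, define $HF$ by
\begin{align}
(1+\rho)HF(i,j)&=1+F(i-1,j)+\rho\,[F(i,j+1)^+-F(i+1,j)^-],\quad i\ge1,\label{eq:int}\\
(1+\rho)HF(0,j)&=-j+\rho\,[F(0,j+1)+F(j+1,0)^+-F(1,j)^-].\label{eq:bd}
\end{align}
For such functions, as for $D$, the arguments $(0,j)$ and $(j,0)$ are kept distinct. Since $x^+$ and $-x^-$ are nondecreasing, $F\le F'$ implies $HF\le HF'$. The following lemma links $H$ to the control problem.

\begin{lemma}\label{lem:H}
For a function $w$ on the states, put $\nabla w(i,j)=w(i+1,j)-w(i,j+1)$. Then $\nabla\cT w=H\nabla w$. In particular $D=HD$. Moreover,
\begin{equation}\label{eq:cycle}
\sum_{i=0}^nD(i,n-i)=0,\quad n\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $F=\nabla w$, and write
\[
m(i,j)=\min\{w(i+1,j),w(i,j+1)\}=w(i+1,j)-F(i,j)^+=w(i,j+1)-F(i,j)^- .
\]
For $i\ge1$,
\[
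(1+\rho)\nabla\cT w(i,j)=1+F(i-1,j)+\rho\,[m(i+1,j)-m(i,j+1)].
\]
Expressing both minima in terms of $w(i+1,j+1)$ gives \eqref{eq:int}. For $i=0$ we compare the states $(1,j)$ and $(j+1,0)$. A service completion takes both to $(j,0)$, so the service terms cancel and
\[
(1+\rho)\nabla\cT w(0,j)=-j+\rho\,[m(1,j)-m(j+1,0)].
\]
Here $m(1,j)=w(1,j+1)-F(1,j)^-$ and $m(j+1,0)=w(0,j+2)-F(j+1,0)^+$, which gives \eqref{eq:bd}. Finally, the sum in \eqref{eq:cycle} telescopes to $v(n+1,0)-v(0,n+1)=0$.
\end{proof}

We can now bound $D$ by checking inequalities.

\begin{theorem}\label{th:comp} {\bf (Comparison Principle)}
Let $F$ be polynomially bounded. Suppose that $F\le HF$ at all $(i,j)\ne(0,0)$, and that either $F(0,0)\le HF(0,0)$ or $F(0,0)\le0$. Then $F\le D$. The same holds with all inequalities reversed.
\end{theorem}

\begin{proof}
Put $S(n)=\sum_{i=0}^nF(i,n-i)$ and $S(-1)=0$. Sum \eqref{eq:int} and \eqref{eq:bd} over $i+j=n$. The constants cancel, and the positive and negative parts recombine, so that
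\[
(1+\rho)\sum_{i=0}^nHF(i,n-i)=S(n-1)+\rho S(n+1).
\]
Hence $S(n)-S(n-1)\le\rho\,[S(n+1)-S(n)]$ for $n\ge1$, and also for $n=0$ if $F(0,0)\le HF(0,0)$. Iterating and using the polynomial bound, we find $S(n)\le S(n-1)$ for these $n$. Under either assumption at the origin it follows that $S(n)\le0$ for all $n$.

Let $F_0(i,j)=F(i,j)-S(j)1\{i=0\}$. Then $F_0\ge F$, and $F_0$ sums to zero over each set $\{i+j=n\}$. Therefore $F_0=\nabla w$, where $w(0,0)=0$ and
\[
w(i,n+1-i)=\sum_{l<i}F_0(l,n-l),\quad 0\le i\le n+1 .
\]
Indeed $w(0,n+1)=w(n+1,0)=0$, so $w$ is a function on the states. Let $F_t=\nabla\cT^tw$. Then $F_{t+1}=HF_t$ and $F_t(0,0)=0\ge F(0,0)$. As $H$ preserves order, induction gives $F_t\ge F$ for all $t$.

Choose $K$ and $r\ge1$ with $|w-v|\le K(i+j)^r$. Induction on $t$ gives $|\cT^tw-v|(i,j)\le K\,E(Z_t^r)$, where $Z_t$ is the random walk started at $i+j$ that steps up with probability $\rho/(1+\rho)$, steps down otherwise, and is absorbed at $0$. This bound tends to $0$, because $Z_t\le i+j+t$ and $P(Z_t>0)$ decays geometrically. Thus $F_t\to D$, and $D\ge F$. The reversed statement is proved by reversing the inequalities for $S$ and $F_t$.
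\end{proof}

Our first application is a linear upper bound.

\begin{lemma}\label{lem:apriori}
Let $C=(\alpha-1)/\eps$ and $\varphi(x)=\min(ax,x/\eps)$. Then $D(i,j)\le\varphi(i-\theta j+C)$ for all $i,j\ge0$.
\end{lemma}

\begin{proof}
We show that the right-hand side $F$ satisfies $F\ge HF$. Write $x=i-\theta j+C$. Note that $\varphi(x)=ax$ for $x\ge0$, that $\varphi(x)=x/\eps$ for $x\le0$, and that $-\varphi(x+1)^-\le(x+1)/\eps$. For $i\ge1$ we need
\[
(1+\rho)\varphi(x)\ge1+\varphi(x-1)+\rho\,[\varphi(x-\theta)^+-\varphi(x+1)^-].
\]
If $x\le0$, the right side is at most $1+(x-1)/\eps+\rho(x+1)/\eps=(1+\rho)x/\eps$. If $x\ge\theta$, it is at most $1+a(x-1)+\rho a(x-\theta)=(1+\rho)ax$. On $[0,\theta]$ both sides are affine, so the inequality holds there too.

For $i=0$ we have $x\le C$, and we need
\[
(1+\rho)\varphi(x)-\rho\varphi(x-\theta)+\rho\varphi(x+1)^-\ge-j+\rho a(j+1+C).
\]
By \eqref{eq:id} the right side equals $x-\rho(1-\theta)/\eps$. If $x\le0$, the left side is at least $[(1+\rho)x-\rho(x-\theta)-\rho(x+1)]/\eps$, which is the same number. If $0<x\le C$, the left side is at least
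\[
ax=x-\theta(1-\theta)x\ge x-(1-\theta)^2/\eps ,
\]
and this suffices since $1-\theta<\rho$.
\end{proof}

\section{Socially Optimal Policy}
\label{sec:soc}

\subsection{Switching Curve}

The main step is monotonicity in the length of the idle queue.

\begin{lemma}\label{lem:monoj}
For all $i,j\ge0$,
\begin{align}
D(i,j+1)&\le D(i,j),\label{eq:monoj}\\
D(i+1,j)&\le1+D(i,j)\quad\text{if }D(i+1,j)\ge0.\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}
Let $F(i,j)=\sup_{l\ge j}D(i,l)$. Lemma~\ref{lem:apriori} gives $D\le F\le a(i+C)$, so $F$ is polynomially bounded. It is nonincreasing in $j$.

For $i\ge1$ and $l\ge j$, a termwise comparison in \eqref{eq:int} shows that $D(i,l)=HD(i,l)\le HF(i,j)$. Thus $F(i,j)\le HF(i,j)$ for $i\ge1$. In particular,
\[
(1+\rho)F(i,j)\le1+F(i-1,j)+\rho F(i,j)^+ ,
\]
so $F$ satisfies \eqref{eq:lip}. Hence $F(i+1,0)^+\le1+F(i,0)^+$, and $-l+\rho F(l+1,0)^+$ decreases in $l$. Therefore, for $l\ge j$,
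\begin{align*}
(1+\rho)D(0,l)&\le-l+\rho F(l+1,0)^++\rho\,[F(0,j+1)-F(1,j)^-]\\
&\le(1+\rho)HF(0,j).
\end{align*}
We conclude that $F\le HF$ everywhere. Theorem~\ref{th:comp} gives $F\le D$, so $F=D$.
\end{proof}

The structure of the optimal policy now follows.

\begin{theorem}\label{th:switch} {\bf (Switching Curve)}
There are real numbers $0=k_0\le k_1\le k_2\le\cdots$ such that $D(i,j)$ has the same sign as $i-k_j$ for all $i,j\ge0$. Thus it is socially optimal to route an arrival to the busy queue if $i<k_j$, and to the idle queue otherwise.
\end{theorem}

\begin{proof}
Fix $j$, and let $y_i=-D(i,j)^-$ and $\delta_i=y_i-y_{i-1}$ for $i\ge1$. If $D(i,j)>0$, then $\delta_i\ge0$. If $D(i,j)\le0$, then $D(i,j+1)^+=0$ by \eqref{eq:monoj}, and \eqref{eq:int} becomes
\begin{equation}\label{eq:busy}
(1+\rho)y_i=1+y_{i-1}+\rho y_{i+1},\quad\text{that is,}\quad\delta_i=1+\rho\delta_{i+1}.
\end{equation}
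In both cases $\delta_i^-\le\rho\,\delta_{i+1}^-$. Since $D$ is polynomially bounded, all $\delta_i$ are nonnegative. By \eqref{eq:busy}, $D(i,j)\le0$ then implies $D(i-1,j)\le D(i,j)-1$.

Also $D(0,j)\le D(0,0)=0$. Hence $\{i:D(i,j)\le0\}$ is a finite interval $\{0,\dots,m_j\}$, and $D(i,j)<0$ for $i<m_j$. By \eqref{eq:lip}, $-1<D(m_j,j)\le0$. Define
\begin{equation}\label{eq:k}
k_j=m_j-D(m_j,j)\in[m_j,m_j+1).
\end{equation}
The sign property is now immediate, and $k_0=0$. By \eqref{eq:monoj}, either $m_{j+1}>m_j$, or $m_{j+1}=m_j$ and $D(m_j,j+1)\le D(m_j,j)$. In both cases $k_{j+1}\ge k_j$.
\end{proof}

\subsection{Threshold Equation}

The thresholds \eqref{eq:k} determine not only the sign of $D$, but $D$ itself. To see this we introduce
\[
b(x)=\sum_{m\ge0}\rho^m(x-m)^+ .
\]
This function is convex, vanishes for $x\le0$, has slope $(1-\rho^{m+1})/\eps$ on $(m,m+1)$, and satisfies $b(x)=x^++\rho b(x-1)$. Consequently,
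\begin{equation}\label{eq:b}
b(x+1)-(1+\rho)b(x)+\rho b(x-1)=\chi(x+1).
\end{equation}
Consider independent Poisson streams of arrivals and services, with rates $\rho$ and $1$, and let $N_m$ be the number of arrivals before the $m$th service. It is a sum of $m$ independent geometric variables with mean $\rho$.

Call a sequence $\kappa=(\kappa_j)_{j\ge0}$ {\em admissible} if it is nonnegative, nondecreasing and polynomially bounded. For such a sequence put
\begin{align}
p_\kappa(i,j)&=\sum_{m=1}^iE\,\chi(i+1-m-\kappa_{j+N_m}),\label{eq:p}\\
R_j(\kappa)&=\kappa_j-j+\rho\,p_\kappa(j+1,0)-\rho\,[b(\kappa_{j+1})-b(\kappa_j)].\nonumber
\end{align}

\begin{theorem}\label{th:thr} {\bf (Threshold Equation)}
\begin{enumerate}
\item[i.] The sequence $k$ is admissible, $D(i,j)^-=b(k_j-i)$, $D(i,j)^+=p_k(i,j)$, and $R_j(k)=0$ for all $i,j\ge0$.
\item[ii.] If $\kappa$ is admissible and $R_j(\kappa)\ge0$ for all $j\ge1$, then $k\le\kappa$.
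\item[iii.] If $\kappa$ is admissible, $\kappa_0=0$ and $R_j(\kappa)\le0$ for all $j\ge1$, then $k\ge\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Conditioning on the first event in the two streams shows that $p=p_\kappa$ solves
\begin{equation}\label{eq:prec}
(1+\rho)p(i,j)=\chi(i-\kappa_j)+p(i-1,j)+\rho p(i,j+1),\quad i\ge1,\qquad p(0,j)=0 .
\end{equation}
By induction on $i$, this system has only one polynomially bounded solution. Let $F_\kappa(i,j)=p_\kappa(i,j)-b(\kappa_j-i)$. Since $p_\kappa(i,j)=0$ for $i\le\kappa_j$, the two terms are the positive and negative parts of $F_\kappa$. For $i\ge1$, \eqref{eq:b} and \eqref{eq:prec} give
\[
(1+\rho)(HF_\kappa-F_\kappa)(i,j)=1-\chi(i-\kappa_j)-\chi(\kappa_j-i+1)=0 .
\]
For $i=0$, the relation $b(\kappa_j)-\rho b(\kappa_j-1)=\kappa_j$ gives
\[
(1+\rho)(HF_\kappa-F_\kappa)(0,j)=R_j(\kappa).
\]

We next show that $D=F_k$. The identity $D(i,j)^-=b(k_j-i)$ holds for $i\ge m_j$ by \eqref{eq:k}. It extends to smaller $i$ by downward induction, using \eqref{eq:busy} and \eqref{eq:b}. In particular $k_j\le b(k_j)=-D(0,j)$, so $k$ is admissible. The function $D^+$ solves \eqref{eq:prec} with $\kappa=k$. Indeed, for $i\le m_j$ all terms vanish. For $i>m_j$ the equation is \eqref{eq:int}, because then $1+D(i-1,j)=\chi(i-k_j)+D(i-1,j)^+$. Thus $D=F_k$, and $D=HD$ yields $R_j(k)=0$.

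In ii we have $F_\kappa(0,0)\le0$, so $F_\kappa\le D$ by Theorem~\ref{th:comp}. At $i=0$ this reads $b(\kappa_j)\ge b(k_j)$, whence $\kappa_j\ge k_j$. In iii we have $F_\kappa(0,0)=0$, and the reversed comparison applies.
\end{proof}

For linear thresholds $\kappa_j=tj+s$ with $0<t<1$ and $s\ge0$, we have $p_\kappa(i,j)=\psi_t(i-tj-s)$, where
\[
\psi_t(x)=\sum_{m\ge1}E\,\chi(x+1-m-tN_m).
\]
We shall need the following estimates of this function.

\begin{lemma}\label{lem:psi}
Let $w_t(x)=x^+/(1+\rho t)-\psi_t(x)$ and $\eta_t=\rho t(1-t)/(1+\rho t)$. Then
\[
0\le w_t\le\eta_t\qquad\text{and}\qquad\lim_{x\to\infty}w_t(x)=\frac{\eta_t}{2(1+\rho t)} .
\]
\end{lemma}

\begin{proof}
As in \eqref{eq:prec}, $(1+\rho)\psi_t(x)=\chi(x)+\psi_t(x-1)+\rho\psi_t(x-t)$. Hence $w_t$, which vanishes for $x\le0$, satisfies
\[
(1+\rho)w_t(x)=f(x)+w_t(x-1)+\rho w_t(x-t),\qquad f(x)=\frac{\rho\,[\min(x^+,t)-t\chi(x)]}{1+\rho t}.
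\]
The function $f$ vanishes outside $[0,1]$, is linear on $[0,t]$ and $[t,1]$, and has $f(t)=\eta_t$. For each $x$, one of $f(x)$ and $w_t(x-1)$ is zero. The bounds therefore follow by induction over intervals of length $t$.

After division by $1+\rho$, the last display is a renewal equation whose step distribution lives on $\{t,1\}$ and has mean $(1+\rho t)/(1+\rho)$. If $t$ is irrational, the renewal theorem \cite[Section XI.1]{F71} gives the limit $\int f/(1+\rho t)$, and $\int f=\eta_t/2$. If $t$ is rational with reduced denominator $q$, the arithmetic case of that theorem gives the limit $q^{-1}\sum_mf(m/q)/(1+\rho t)$ along the multiples of $1/q$. Both $f$ and $w_t$ are linear between consecutive multiples of $1/q$. So this is the same number, and the convergence holds along the reals.
\end{proof}

\subsection{Social versus Individual Optimality}

We first show that the thresholds grow at least linearly.

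\begin{lemma}\label{lem:slope}
For all $j\ge0$ we have $k_{j+1}-k_j\ge\eps$.
\end{lemma}

\begin{proof}
Let $\Delta_j=k_{j+1}-k_j$ and $\beta_j=b(k_{j+1})-b(k_j)$. By \eqref{eq:lip}, $p_k(j+2,0)\le1+p_k(j+1,0)$. Hence $R_{j+1}(k)=R_j(k)$ implies $\Delta_j+\rho\beta_j\ge\eps+\rho\beta_{j+1}$. Let $s\le1/\eps$ be the right derivative of $b$ at $k_{j+1}$. Convexity gives $\beta_j\le s\Delta_j$ and $\beta_{j+1}\ge s\Delta_{j+1}$, so
\[
(1+\rho s)(\eps-\Delta_j)\le\rho s\,(\eps-\Delta_{j+1}).
\]
Since $\rho s/(1+\rho s)\le\rho$, we get $(\eps-\Delta_j)^+\le\rho\,(\eps-\Delta_{j+1})^+$. These numbers are bounded by $\eps$, so they all vanish.
\end{proof}

It follows that
\[
g(i)=\max\{j:k_j\le i\}
\]
is finite and nondecreasing. The policy of Theorem~\ref{th:switch} selects the busy queue exactly when $j>g(i)$, which is the form observed in~\cite{AKLL}. We now confirm the position of this curve reported there.

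\begin{theorem}\label{th:diag} {\bf (Position of the Curve)}
We have $k_j<j$ for all $j\ge1$. Consequently $g(i)\ge i$, and $g(i)>h(i)$ if $0<d<c$, for all $i\ge1$. Whenever the individually optimal policy selects the idle queue, so does the policy of Theorem~\ref{th:switch}.
\end{theorem}

\begin{proof}
Only the first statement needs proof. From $R_0(k)=0$ and \eqref{eq:p},
\[
k_1\le b(k_1)=p_k(1,0)\le\frac{1+\rho(1-k_1)^+}{1+\rho},
\]
so $k_1\le(1+\rho)/(1+2\rho)<1$. From $R_1(k)=0$,
\[
b(k_2)=k_1-\frac{1-k_1}{\rho}+p_k(2,0)\le\frac{\rho}{1+2\rho}+2<2+\rho=b(2),
\]
so $k_2<2$.

Suppose that $k_j\ge j$ for some $j\ge3$, and put $\ell=(j+1)/2\ge2$. Lemma~\ref{lem:slope} gives $D(j-l,j+l)\le-b((1+\eps)l)$ for $0\le l\le j$. By Jensen's inequality and \eqref{eq:cycle} with $n=2j$,
\begin{equation}\label{eq:contra}
b((1+\eps)\ell)\le\frac1j\sum_{l=1}^jb((1+\eps)l)\le\frac1j\sum_{l=1}^jp_k(j+l,j-l).
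\end{equation}
We distinguish two cases.
\begin{enumerate}
\item[i.] $\rho\le3/5$: Since $k_l\ge\eps l$ for all $l$, Lemma~\ref{lem:psi} with $t=\eps$ gives
\[
p_k(j+l,j-l)\le\frac{\rho j+(1+\eps)l}{1+\rho\eps}.
\]
Let $Q=(2+\rho\eps)\ell-\rho$. The right side of \eqref{eq:contra} is then at most $(Q+\rho^2\ell)/(1+\rho\eps)$. The left side is at least $Q$, because $b(x)\ge(1+\rho)x-\rho$. Hence $\eps Q\le\rho\ell$. This is impossible, as $Q>3\ell/2$ and $\eps\ge2\rho/3$.

\item[ii.] $\rho>3/5$: In the sum \eqref{eq:p} for $p_k(j+l,j-l)$, the $m$th integrand vanishes when $m>l$ and $N_m\ge l$. So at most $\max(l,M)$ integrands are nonzero, where $M$ is the number of services before the $l$th arrival. Now $M=G_1+\cdots+G_l$, where each $G_r$ is geometric with mean $1/\rho$ and $P(G_r=0)=\rho/(1+\rho)$. Thus
\[
p_k(j+l,j-l)\le\sum_{r=1}^lE\max(1,G_r)=l\Big(\frac1\rho+\frac{\rho}{1+\rho}\Big).
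\]
As $b(x)/x$ is nondecreasing and $\ell\ge2$, \eqref{eq:contra} yields $b(4-2\rho)\le2/\rho+2\rho/(1+\rho)$. The first three terms of $b(4-2\rho)$ add up to $4+\rho-2\rho^3$, and
\[
4+\rho-2\rho^3-\frac2\rho-\frac{2\rho}{1+\rho}=\eps\Big(2\rho^2+2\rho+1+\frac1{1+\rho}-\frac2\rho\Big).
\]
The last factor exceeds $2\rho^2+2\rho+3/2-2/\rho$, which is increasing and equals $13/150$ at $\rho=3/5$. This is again a contradiction.\qedhere
\end{enumerate}
\end{proof}

\section{Fluid Policy}
\label{sec:fluid}

The fluid policy selects the idle queue when $i>\theta j$. To compare it with the optimum we must therefore study $k_j-\theta j$. Define
\[
\gamma=(\alpha-1)^2+\tfrac12(1-\theta)^3,\qquad\bar\gamma=(\alpha-1)^2+\rho(1-\theta)^2 .
\]

\begin{theorem}\label{th:asym} {\bf (Asymptote)}
\begin{enumerate}
\item[i.] For all $j\ge0$ we have $-(\alpha-1)/\eps\le k_j-\theta j\le\bar\gamma$.
\item[ii.] If $\rho\le3/7$, then $k_j\ge\theta j$ for all $j\ge0$.
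\item[iii.] For every $\rho<1$ we have $\lim_{j\to\infty}(k_j-\theta j)=\gamma$. Hence $g(i)=\lfloor\alpha(i-\gamma)+o(1)\rfloor$ as $i\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:id}, $\eta_\theta=\theta(1-\theta)^2$.

i. Lemma~\ref{lem:apriori} gives $k_j/\eps\ge b(k_j)=-D(0,j)\ge(\theta j-C)/\eps$, which is the lower bound. For the upper bound let $\kappa_j=\theta j+\bar\gamma$. The slopes of $b$ are at most $1/\eps$, so Lemma~\ref{lem:psi} and \eqref{eq:id} give
\begin{align*}
R_j(\kappa)&\ge\theta j+\bar\gamma-j+\rho a(j+1-\bar\gamma)-\rho\eta_\theta-\rho\theta/\eps\\
&=\theta\,[\bar\gamma-(\alpha-1)^2-\rho(1-\theta)^2]=0 .
\end{align*}
Now apply Theorem~\ref{th:thr}.ii.

ii. By \eqref{eq:id}, $\rho\le3/7$ is equivalent to $\theta\ge2/3$. Let $\kappa_j=\theta j$. For $j\ge1$, convexity gives
\[
b(\kappa_{j+1})-b(\kappa_j)\ge b(2\theta)-b(\theta)=\theta+\rho(2\theta-1)\ge\theta+(1-\theta)^2=a .
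\]
Hence $R_j(\kappa)\le\theta j-j+\rho a(j+1)-\rho a=0$, and Theorem~\ref{th:thr}.iii applies.

iii. By part i, the sequence $u_j=k_j-\theta j$ is bounded. The slope of $b$ tends to $1/\eps$, so $R_j(k)=0$ can be written as
\begin{equation}\label{eq:u}
\frac{u_j}{\eps}=\frac{\rho u_{j+1}}{\eps}+\frac{\rho\theta}{\eps}+(1-\theta)j-\rho\,p_k(j+1,0)+o(1).
\end{equation}
Let $U=\limsup u_j$, take $s>U$, and choose $l_0$ such that $k_l\le\theta l+s$ for $l\ge l_0$. Compare
\[
p_k(n,0)=\sum_{m\ge1}E\,\chi(n+1-m-k_{N_m})\quad\text{and}\quad\psi_\theta(n-s)=\sum_{m\ge1}E\,\chi(n+1-m-\theta N_m-s).
\]
On $\{N_m\ge l_0\}$ the first integrand is at least the second. On $\{N_m<l_0\}$ they agree unless $|n-m|$ is below a constant that does not depend on $n$. Since $P(N_m<l_0)\to0$ as $m\to\infty$, we get $p_k(n,0)\ge\psi_\theta(n-s)+o(1)$. By Lemma~\ref{lem:psi},
\[
\rho\,p_k(j+1,0)\ge(1-\theta)(j+1-s)-\tfrac12\theta(1-\theta)^3+o(1).
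\]
Substituting in \eqref{eq:u} and using \eqref{eq:id}, we obtain
\[
u_j/\eps\le\rho u_{j+1}/\eps+\theta\gamma+(1-\theta)s+o(1).
\]
Take the upper limit and let $s\downarrow U$. This gives $U\le\theta\gamma+(1-\theta)U$, that is, $U\le\gamma$. Starting from $s<\liminf u_j$ reverses every inequality and gives $\liminf u_j\ge\gamma$. The formula for $g$ follows from its definition.
\end{proof}

Since $\gamma>0$, the asymptote never coincides with the fluid line. The two policies can nevertheless agree, if no lattice point lies between the two curves. This decides the conjecture of~\cite{AKLL}.

\begin{theorem}\label{th:exact} {\bf (Exact Optimality of the Fluid Policy)}
\begin{enumerate}
\item[i.] If the fluid policy is socially optimal, then $\alpha$ is rational. Writing $\alpha=q/r$ in lowest terms, we then have $\gamma\le1/q$ and $\rho\le3/7$.
\item[ii.] If $\alpha=q/r$ in lowest terms and $\bar\gamma\le1/q$, then the fluid policy is socially optimal. This is the case for $\rho=(r+1)/(r^2+r+1)$, $r=2,3,\dots$.
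\end{enumerate}
Thus the loads at which the fluid policy is socially optimal form a countably infinite set with largest element $3/7$.
\end{theorem}

\begin{proof}
i. Under the fluid policy, a long run of arrivals makes $Y$ pass through all positive integers. Following such a run by services, we reach any state $(i,0)$ from $(1,0)$. A further $j$ arrivals lead to $(i,j)$, provided that $i>\theta j$. So if the fluid policy is optimal, no interval $(\theta j,k_j)$ contains an integer.

If $\theta$ were irrational, then $(\theta j,\theta j+\gamma/2)$ would contain an integer for infinitely many $j$, contradicting Theorem~\ref{th:asym}.iii. Thus $\theta=r/q$. Now $\theta j+1/q$ is an integer for infinitely many $j$, so $\gamma\le1/q$.

Put $n=q-r\ge1$. From $\gamma\le1/q$ we get $(n/r)^2<1/q<1/r$. Hence $r\ge n^2+1\ge2n$, so $\alpha\le3/2$ and $\rho\le3/7$.

ii. Since $\gamma\le\bar\gamma\le1/q$, the preceding paragraph shows that $\rho\le3/7$. Theorem~\ref{th:asym} then gives $\theta j\le k_j\le\theta j+1/q$ for all $j$. If $i\le\theta j$, then $i\le k_j$. If $i>\theta j$, then $i\ge\theta j+1/q\ge k_j$. So the fluid policy never makes a wrong choice. For the listed loads, \eqref{eq:id} gives $\alpha=(r+1)/r$, and
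\[
q\bar\gamma=\frac{r+1}{r^2}+\frac1{r^2+r+1}\le\frac34+\frac17<1 .\qedhere
\]
\end{proof}

\section{Heavy Traffic}
\label{sec:ht}

Theorem~\ref{th:asym}.iii concerns a fixed load. We now let $\rho\to1$. The optimal curve then approaches its asymptote only far beyond the typical queue length $1/\eps$. Its shape is governed by the function
\[
\Phi(y)=\int_0^y(y-s)(1-e^{-s})\,ds=\frac{y^2}2-y+1-e^{-y},\quad y\ge0 .
\]
It is increasing and convex, with $\Phi(y)\le y^3/6$, $\Phi(y)\sim y^3/6$ as $y\to0$, and $\Phi(y)\sim y^2/2$ as $y\to\infty$. In this section $K$ denotes positive absolute constants.

\begin{theorem}\label{th:htcurve} {\bf (Optimal Curve)}
For all $\rho<1$ and $j\ge0$,
\begin{equation}\label{eq:unif}
k_j\le K\,(j^{2/3}+j\sqrt\eps\,).
\end{equation}
If $j\to\infty$ and $\rho\to1$, at any relative speed, then
\[
k_j\sim\eps^{-1}\Phi^{-1}(\eps^3j^2/2).
\]
In particular, $k_j\sim(3j^2)^{1/3}$ if in addition $\eps^3j^2\to0$.
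\end{theorem}

\begin{proof}
For $x\ge0$ let
\[
A(x)=\sum_{i\ge0}b(x-i)=\sum_{m\ge0}\frac{1-\rho^{m+1}}{\eps}\,(x-m)^+ .
\]
From $e^{-\eps/\rho}\le\rho\le e^{-\eps}$ and concavity, $1-e^{-\eps s}\le1-\rho^s\le(1-e^{-\eps s})/\rho$ for $s\ge0$. Bound the $m$th term from below by an integral over $[m,m+1]$, and from above by one over $[m+1,m+2]$. This gives
\begin{equation}\label{eq:A}
\Phi(\eps x)\le\eps^3A(x)\le\Phi(\eps(x+2))/\rho .
\end{equation}

Let $j\ge1$, and use \eqref{eq:cycle} with $n=j+\lfloor k_j\rfloor$. For $i\le k_j$ we have $k_{n-i}\ge k_j$, so the negative parts add up to at least $A(k_j)$. Since $p_k(i,\cdot)\le i$, we obtain
\begin{equation}\label{eq:Aup}
A(k_j)\le\tfrac12(j+k_j)(j+k_j+1).
\end{equation}
By Theorem~\ref{th:diag} this is at most $3j^2$. As $\Phi(y)\ge\min(y^3,y^2)/K$, \eqref{eq:A} now gives \eqref{eq:unif}.

For a lower bound, rewrite \eqref{eq:p} as
\begin{equation}\label{eq:def}
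i-p_k(i,l)=\sum_{r=0}^{i-1}E\,\chi(k_{l+N_{i-r}}-r)\le E\,k_{l+N_i},
\end{equation}
where we used the monotonicity of $k$ and $\sum_{r\ge0}\chi(x-r)=x^+$. Use \eqref{eq:cycle} with $n=j$. The negative parts add up to at most $A(k_j)$, so
\[
A(k_j)\ge\sum_{i=1}^j\big(i-E\,k_{j-i+N_i}\big)\ge\tfrac12j^2-Kj\,(j^{2/3}+j\sqrt\eps\,).
\]
The last step follows from \eqref{eq:unif}, Jensen's inequality and $E(j-i+N_i)\le j$. Together with \eqref{eq:Aup} and \eqref{eq:unif}, this shows that $A(k_j)\sim j^2/2$.

The function $\Phi^{-1}$ is increasing, concave and zero at $0$, so it preserves asymptotic equivalence. Also $\eps^{-1}\Phi^{-1}(\eps^3j^2/2)\ge(3j^2)^{1/3}\to\infty$, so the shift by $2$ in \eqref{eq:A} is negligible. The theorem follows.
\end{proof}

From the thresholds we can read off the optimal cost.

\begin{theorem}\label{th:htcost} {\bf (Optimal Cost)}
As $\rho\to1$,
\[
L^*\sim3^{1/3}\,\Gamma(5/3)\,(1-\rho)^{-2/3}.
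\]
\end{theorem}

\begin{proof}
For $n\ge1$, the optimality equation in state $(n,0)$ reads
\[
(1+\rho)v(n,0)-v(n-1,0)-\rho v(n+1,0)=n-\rho\,p_k(n,0).
\]
Multiply by $\eps\rho^n$ and sum over $n\ge1$. The left side telescopes to $\rho\eps\,v(1,0)=L^*$. With $\xi_n=n-p_k(n,0)$ we get
\begin{equation}\label{eq:L}
L^*=\rho+\rho\sum_{n\ge1}\eps\rho^n\xi_n=\rho+\rho\int_0^\infty\rho^{\lceil z/\eps\rceil}\,\xi_{\lceil z/\eps\rceil}\,dz .
\end{equation}
Fix $z>0$, and let $n=\lceil z/\eps\rceil$ and $M=\lceil n^{3/4}\rceil$. Keeping only the terms $r<M$ in \eqref{eq:def} for the lower bound, we find
\[
E\min(k_{N_{n-M}},M)\le\xi_n\le E\,k_{N_n}.
\]
As $\rho\to1$, both $N_n/n$ and $N_{n-M}/n$ tend to $1$ in mean square, and $\eps^3n^2\to0$. By Theorem~\ref{th:htcurve}, $n^{-2/3}k_{N_n}$ and $n^{-2/3}k_{N_{n-M}}$ tend to $3^{1/3}$ in probability. By \eqref{eq:unif} their second moments stay bounded. Since $n^{-2/3}M\to\infty$, it follows that $\eps^{2/3}\xi_n\to3^{1/3}z^{2/3}$.

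Moreover, \eqref{eq:unif} and Jensen's inequality give $0\le\eps^{2/3}\rho^n\xi_n\le K(z+1)e^{-z}$. Dominated convergence in \eqref{eq:L} yields $\eps^{2/3}L^*\to3^{1/3}\int_0^\infty z^{2/3}e^{-z}\,dz$.
\end{proof}

Every policy has $L\le\rho/\eps$. Our last result says that neither benchmark improves on the order of this trivial bound.

\begin{theorem}\label{th:htbad} {\bf (Fluid and Individually Optimal Policies)}
We have $\liminf_{\rho\to1}(1-\rho)L>0$ under
\begin{enumerate}
\item[i.] the fluid policy;
\item[ii.] any stationary policies that select the busy queue whenever $j>i$, and in particular the individually optimal policy.
\end{enumerate}
\end{theorem}

\begin{proof}
Start the system in steady state, so that $E\int_0^tX(s)\,ds=tL$. Drive it by independent Poisson processes $\mathcal A$ and $\mathcal S$ of arrivals and potential services, and put $W=\mathcal A-\mathcal S$. Then $Z=Z(0)+W$ until $Z$ reaches $0$. Let $m=\lceil1/\eps\rceil$, and recall that $P(Z(0)\ge n)=\rho^n$.

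i. Let $\sigma$ be the first time at which $X\le\theta Y$ or the busy queue empties. Consider the three events
\[
2m\le Z(0)<3m,\qquad W(\sigma+m)-W(\sigma)\le-4\theta m,
\]
\[
\sup_{t\le6m}\big(|\mathcal A(t)-t|+|\mathcal S(t)-t|\big)\le m/8 .
\]
The probability of the first tends to $e^{-2}-e^{-3}$. The second is independent of the first by the strong Markov property. Its probability has a positive limit by the central limit theorem, because $\theta\sqrt m\to1$. The probability of the third tends to $1$. So the probability of their intersection stays bounded away from zero.

On this intersection $m<Z<4m$ throughout $[0,6m]$. Before $\sigma$ all arrivals join the idle queue, and $\mathcal S(4m)>3m$, so $\sigma\le4m$. If the busy queue did not empty during $[\sigma,\sigma+m]$, we would have $X(\sigma)<4\theta m$ and hence $X(\sigma+m)<0$. So the server switches at some time $\sigma'\le5m$, and $X(\sigma')=Z(\sigma')>m$. At most $3m/4$ services occur in $(\sigma',\sigma'+m/2]$, so $X\ge m/4$ on that interval. Thus $\int_0^{6m}X\,dt\ge m^2/8$ on the intersection, and $L\ge m/K$ for $\rho$ near $1$.

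ii. Consider the event that $m\le Z(0)<2m$, that $-m<W<6m$ on $[0,2m^2]$, and that $W>4m$ on $[m^2,2m^2]$. By the functional central limit theorem, $W(m^2t)/m$ converges weakly to a Brownian motion with drift $-1$ and variance parameter $2$. So the probability of this event stays bounded away from zero.

On the event we have $0<Z<8m$ throughout $[0,2m^2]$. Right after any increase of $Y$ we have $Y\le X+1$, that is, $Y\le(Z+1)/2$. Hence $Y\le4m$ throughout. On $[m^2,2m^2]$ we have $Z>5m$, and therefore $X>m$. Again $L\ge m/K$ for $\rho$ near $1$.
\end{proof}

\begin{remark}
{\rm
Let $c$ and $d$ be fixed and $\rho\to1$. If $d=0$, then by \eqref{eq:cost} the cost rate of either benchmark exceeds the optimum by a factor of order $(1-\rho)^{-1/3}$. If $d>0$, the lower limit of this factor is still larger than $1$. So neither policy is asymptotically optimal in heavy traffic.
}
\end{remark}

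\begin{remark}
{\rm
For $\rho$ close to $1$, no straight line at all separates the states with $D>0$ from those with $D<0$. Take $J=\lceil\eps^{-1/2}\rceil$. Such a line would meet the rows $j=J,8J,27J$ within distance $1$ of $k_j$. By Theorem~\ref{th:htcurve} these three thresholds tend to infinity in the proportions $1:4:9$. But the points $(1,1)$, $(4,8)$ and $(9,27)$ are not collinear.
}
\end{remark}

\section{Numerical Examples and Conclusions}
\label{sec:num}

The table below evaluates Theorems~\ref{th:asym} and~\ref{th:exact} at three loads. The fourth and fifth columns give the largest $j$ for which the idle queue is selected.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccccc}
\hline
$\rho$ & $\alpha$ & $\gamma$ & fluid policy & $g(i)$ for large $i$ & fluid policy optimal\\
\hline
$3/7$ & $3/2$ & $29/108$ & $\lceil3i/2\rceil-1$ & $\lceil3i/2\rceil-1$ & yes\\
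$2/3$ & $2$ & $17/16$ & $2i-1$ & $2i-3$ & no\\
$6/7$ & $3$ & $112/27$ & $3i-1$ & $3i-13$ & no\\
\hline
\end{tabular}
\end{center}

The first row is the example $\lambda=0.3$, $\mu=0.7$ of~\cite{AKLL}. There $\bar\gamma=25/84<1/3$, so the fluid policy makes an optimal choice in every state. This explains the close agreement seen in that paper. It also happens to be the largest load at which the fluid policy is optimal. At every higher load the fluid policy wrongly selects the idle queue in infinitely many states, and the shift $\gamma$ grows like $1/(1-\rho)$.

Some questions remain. Theorem~\ref{th:exact} does not decide the slopes $\alpha=q/r$ with $\gamma\le1/q<\bar\gamma$. For $\rho>3/7$ we have shown $k_j\ge\theta j$ only for large $j$. Finally, our proofs use that the total queue length does not depend on the routing. This fails with switch-over times or unequal service rates, and those models will need further ideas.

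\end{document}
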